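# The Size of First Order Decision Diagrams for Relational MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A First Order Decision Diagram (FODD) can describe the value function of a Relational Markov Decision Process (RMDP) for all numbers of objects at once. This paper asks how large such a diagram must be if it is within $\varepsilon$ of the optimal value in every state, and determines the worst case up to logarithmic factors. The answer depends on the position of equality in the predicate order and on an exponent $\alpha$, which is a Rényi entropy of the action outcomes divided by the logarithm of the inverse discount factor. Every fixed RMDP has a sorted diagram of size $\tilde O(\varepsilon^{-\max(1,\alpha)})$ when equality is tested last, and of size $\tilde O(\varepsilon^{-1-\alpha})$ otherwise. Both exponents are optimal. Sorted diagrams without equality can require size $2^{\Omega(\varepsilon^{-\alpha})}$, even when the RMDP never mentions equality. FODD value iteration can build diagrams that are doubly exponential in the horizon where singly exponential ones suffice. The upper bounds rest on a general result: over a fixed signature with equality last, every FODD can be sorted with only linear growth.

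## 1. Introduction

Consider an agent that moves boxes between cities using unreliable trucks. An attempt to load a box may succeed or fail, and the best box to try next may depend on which of these happened. A plan is therefore a tree, and its branches can involve different objects. A description of the agent's prospects that is valid for any number of boxes and trucks has to account for all of these objects. It is natural to ask how long this description must be.

Symbolic dynamic programming (Boutilier, Reiter, & Price, 2001) computes such descriptions without grounding the problem, and ReBel (Kersting, van Otterlo, & De Raedt, 2004) does so using lists of existential rules. Wang, Joshi, and Khardon (2008), building on Groote and Tveretina (2003), introduced FODDs so that different rules could share structure. A FODD tests atoms with free variables in a fixed order, and its value in a state is the best leaf that any valuation reaches. Their value iteration algorithm gives each action outcome its own variables, combines the resulting diagrams, and then shrinks them using reduction operators. Later work added further reductions, a planning system (Joshi & Khardon, 2011), and other forms of aggregation (Joshi, Kersting, & Khardon, 2011).

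Little is known about the size of these diagrams. Wang et al. (2008) bound the output of one iteration by an exponential in its input, which over $n$ iterations gives a tower of exponentials. They also point out, using an example of Bryant (1986), that sorting alone can be exponentially expensive. Hescott and Khardon (2015) classify the complexity of evaluation, satisfiability and equivalence, and show that hardness persists for sorted diagrams. To our knowledge, neither a polynomial bound in $1/\varepsilon$ for general RMDPs nor a size lower bound that allows arbitrary changes of variables has been given.

This paper provides both. We fix an RMDP and ask for the smallest FODD that is within $\varepsilon$ of the optimal value function in all states. The results are as follows, where $\alpha$ is defined in Section 2 and a tilde hides powers of $\log(1/\varepsilon)$.

| Diagrams allowed | Worst case number of nodes |
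|---|---|
| all FODDs, sorted or not | $\tilde\Theta(\varepsilon^{-\max(1,\alpha)})$ |
| sorted, equality last | $\tilde\Theta(\varepsilon^{-\max(1,\alpha)})$ |
| sorted, equality not last | $\tilde\Theta(\varepsilon^{-1-\alpha})$ |
| sorted, no equality tests | $2^{\Omega(\varepsilon^{-\alpha})}$ |

The worst case number of variables is $\Theta(\varepsilon^{-\alpha})$. The upper bounds hold for every RMDP in the language of Wang et al. (2008). For every discount factor and outcome distribution, all the lower bounds hold on a single RMDP with two predicates and one action schema.

The reason for the role of equality is that a sorted diagram reads all atoms of one predicate before any atom of the next. It seems to need a separate node for each combination of truth values that it must remember. But a FODD can instead store this information in the values of additional variables, and read it back with equality tests. The existing algorithm cannot do this, since it never introduces an equality of its own.

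Our proofs use several known ideas. Checking a guessed circuit evaluation by local constraints is due to Tseitin (1968). Hescott and Khardon (2015) tie copies of variables together by equalities to keep their hardness gadgets sorted. Lookahead trees whose size is independent of the number of states appear in Kearns, Mansour, and Ng (2002), and Buşoniu and Munos (2012) grow such trees according to discounted probability. These two works concern planning from one state with finitely many actions. We count tree nodes in the way that is usual for self-similar sets (Moran, 1946). The exponential lower bound adapts the fooling set method (Bryant, 1991), using a product of states to handle the maximization over valuations.

Section 2 gives definitions. Section 3 shows how to sort diagrams, and Section 4 uses this to represent value functions. Section 5 proves the lower bounds and derives their consequences for value iteration. Sections 6 and 7 discuss the results and conclude.

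## 2. Decision Diagrams and Relational MDPs

We follow the definitions of Wang et al. (2008). Fix a finite signature of predicates and constants, and let $r\ge2$ bound the arities. A *state* is a finite interpretation with at least two objects, as in their assumption D9.1.

### 2.1 First Order Decision Diagrams

A FODD $B$ is a rooted directed acyclic graph whose leaves carry non-negative numbers. Every other node has a true edge and a false edge, and is labeled by an atom or an equality over variables and constants. A state $I$ and a valuation $\zeta$ of the variables determine a path to a leaf, whose value is $\mathrm{MAP}_B(I,\zeta)$. The *map* of $B$ is
$$\mathrm{MAP}_B(I)=\max_\zeta \mathrm{MAP}_B(I,\zeta).$$
We write $|B|$ for the number of nodes.

A *predicate order* is a total order on the predicates, including equality. Labels are compared first by predicate and then lexicographically by arguments, with constants before variables. A FODD is *sorted* if labels strictly increase along every path.

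### 2.2 Relational MDPs

An RMDP has a reward function $R$ given by a FODD, a discount factor $\gamma\in(0,1)$, and finitely many action schemas. Each schema $A(\vec a)$ has deterministic alternatives $A_1,\dots,A_M$, which we call *outcomes*. Some may have probability zero.

The probability of $A_j(\vec a)$ is given by a diagram whose only terms are $\vec a$ and constants. The truth value of $P(\vec x)$ after $A_j(\vec a)$ is given by a *truth value diagram* (TVD), whose only terms are $\vec x$, $\vec a$ and constants. Neither kind of diagram involves quantification.

The optimal value function is the bounded solution of
$$V^*(I)=R(I)+\gamma\max_{A(\vec a)}\sum_j \Pr(A_j(\vec a)\mid I)\,V^*(I_j),\tag{1}$$
where $I_j$ is the result of $A_j(\vec a)$ in $I$. Iterating (1) from $V_0=R$ gives the functions $V_n$. Let $V_{\max}$ be the largest leaf of $R$ divided by $1-\gamma$, and assume it is positive. Then $0\le V^*\le V_{\max}$ and $0\le V^*-V_n\le\gamma^{n+1}V_{\max}$.

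A *plan* from $I$ assigns a ground action to each finite word $w$ over $\{1,\dots,M\}$. It determines the state $I_w$ reached after the outcomes $w$, and the *weight* $\omega(w)=\gamma^{|w|}\Pr(w)$. Unfolding (1) gives
$$V^*(I)=\max_{\text{plans}}\ \sum_w\omega(w)R(I_w).\tag{2}$$
The maximum is attained by a *greedy* plan, one that always takes a maximizing action in (1). Restricting the sum to $|w|\le n$ gives the corresponding formula for $V_n$.

**Definition 1.** A FODD $B$ is an *$\varepsilon$-approximation* if $|\mathrm{MAP}_B(I)-V^*(I)|\le\varepsilon$ for all states $I$.

### 2.3 The Exponent of an RMDP

Only finitely many outcome distributions $p=(p_1,\dots,p_M)$ occur in an RMDP. We assume that at least one of them has two positive entries.

**Definition 2.** Let $s\in(0,1)$ be the least number such that $\sum_j(\gamma p_j)^s\le1$ for every outcome distribution $p$ that occurs. The *exponent* of the RMDP is $\alpha=s/(1-s)$.

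For a distribution that attains equality,
$$\alpha=\frac{H_s(p)}{\log(1/\gamma)},\qquad\text{where } H_s(p)=\frac{\log\sum_jp_j^s}{1-s}$$
is the Rényi entropy of order $s$. Thus $\alpha\le\log M/\log(1/\gamma)$, with equality only when that distribution is uniform. For example, let $\gamma=0.9$. An action that succeeds with probability $0.5$ gives $\alpha\approx6.6$, and one that succeeds with probability $0.99$ gives $\alpha\approx1.4$.

Throughout, the RMDP is fixed, $\varepsilon$ is sufficiently small, and hidden constants may depend on the RMDP.

## 3. Sorting First Order Decision Diagrams

Consider the formula $\bigwedge_{i,j\le h}\,[P(x_i,x_j)\leftrightarrow Q(x_i,x_j)]$. A sorted diagram that computes it for each valuation must remember $h^2$ bits between the two predicates. However, only the map has to be preserved. We may therefore add variables, and send all unsuitable choices of their values to the leaf 0. We call this *rejecting*.

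It is useful to sort a more general kind of object.

**Definition 3.** A *circuit diagram* consists of a Boolean circuit of fan-in at most two, whose inputs are atoms or equalities, and a decision diagram with non-negative leaves, whose internal nodes test gates of the circuit. Inputs count as gates. The map is defined as for FODDs, and the size is the total number of gates and nodes.

An unsorted FODD is the special case in which every gate is an input.

### 3.1 Sorting Equalities

A *block* is a diagram over a single predicate, with one rejecting sink and some other sinks called *exits*.

**Lemma 1.** *Let $X$ be a block over equality with $N$ internal nodes. There is a sorted block $X'$ with at most $2N$ internal nodes and some additional variables, with the following property. For every valuation of the variables of $X$, each extension either rejects in $X'$ or reaches the same sink as in $X$, and some extension reaches the same sink.*

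*Proof:* Bypass all nodes labeled $t=t$. Give each remaining node $n$ a new variable $y_n$, and order these variables topologically. Suppose that $n$ compares the terms $t\prec t'$. Replace it by a test $y_n=t$, which rejects on failure, followed by a test $y_n=t'$, which inherits the two edges of $n$.

The result is sorted. If the first test succeeds then the second has the same truth value as $t=t'$. Setting every $y_n$ to the value of its term $t$ makes all the first tests succeed. $\Box$

We regard $t=t'$ and $t'=t$ as different labels, as the syntax allows. If the smaller term must be written first, put the $y_n$ before all other variables, and replace each constant by a new variable that is checked against it at the top of the block. This adds $O(1)$ nodes.

### 3.2 Sorting Arbitrary Diagrams

The next procedure moves all the computation into the equality block. Every other block only verifies that two lists of tuples each have a uniform truth value.

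**Procedure 1** (sorting a circuit diagram $C$).

1. For each gate $g$ take two new variables, and let $z_g$ be the equality between them. This is the guessed value of $g$.

2. For each predicate $P$ other than equality that occurs in $C$, let $P(\vec t_1),\dots,P(\vec t_h)$ be its inputs. Take new tuples of variables $\vec u_1,\dots,\vec u_h,\vec v_1,\dots,\vec v_h$, in increasing order. The block for $P$ tests $P$ on these tuples in turn. It rejects unless all $P(\vec u_i)$ have a common truth value $a_P$ and all $P(\vec v_i)$ have a common truth value $b_P$. Its exit is $(a_P,b_P)$. If $P$ has arity zero it is tested once, and $a_P=b_P$.

3. The equality block first branches on equalities between new variables to obtain *claims* $(a'_P,b'_P)$ for all $P$. On each branch it checks the following conditions, and rejects if one fails.
   - (C1) For each gate $g$ that is not an input, $z_g$ is the correct function of the guessed values of its arguments.
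   - (C2) For each input $g$ labeled $t=t'$, $z_g$ has the truth value of $t=t'$.
   - (C3) For each input $g$ labeled $P(\vec t_i)$, either $\vec t_i=\vec u_i$ and $z_g$ has value $a'_P$, or $\vec t_i=\vec v_i$ and $z_g$ has value $b'_P$.

   It then follows the diagram part of $C$, testing $z_g$ in place of $g$. Its exit records the claims and the leaf reached. Sort this block using Lemma 1.

4. Concatenate the blocks in the predicate order, with one copy of a block for each combination of exits of the earlier blocks. At the end return the recorded leaf if $(a'_P,b'_P)=(a_P,b_P)$ for all $P$, and reject otherwise.

**Theorem 1.** *Let $C$ be a circuit diagram of size $N$ with $m$ inputs and $L$ leaves. For any predicate order, Procedure 1 produces a sorted FODD with the same map and $O(N+mL)$ nodes. If equality is last then it has $O(N)$ nodes. The constants depend only on the signature.*

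*Proof:* Fix a state $I$ and a valuation $\zeta$ of the variables of $C$. Consider an extension of $\zeta$ that is not rejected. Its claims are correct, so by (C2) and (C3) the guessed value of every input is its true value. By (C1) the same holds for all gates. The extension therefore reaches $\mathrm{MAP}_C(I,\zeta)$.

We next show that such an extension exists. Since $I$ has two objects, the guessed values and the claims can be set freely. Give each $z_g$ the true value of $g$. If all inputs $P(\vec t_i)$ have the same truth value, set $\vec u_i=\vec v_i=\vec t_i$. Otherwise choose among them a true input $P(\vec t^{\,+})$ and a false input $P(\vec t^{\,-})$. Set $(\vec u_i,\vec v_i)$ to $(\vec t_i,\vec t^{\,-})$ if $P(\vec t_i)$ is true, and to $(\vec t^{\,+},\vec t_i)$ if it is false. With correct claims all checks pass, and Lemma 1 supplies the remaining variables. Since leaves are non-negative, the two maps are equal.

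Each condition involves $O(1)$ equalities, and there are $O(1)$ combinations of claims. Hence the equality block has $O(N)$ nodes and $O(L)$ exits. The other blocks have $O(m)$ nodes in total and at most four exits each. Blocks up to and including the equality block are copied $O(1)$ times, and later blocks are copied $O(L)$ times. $\Box$

The constants grow exponentially with the number of predicates. The theorem therefore does not conflict with the propositional examples of Bryant (1986), in which that number grows.

## 4. Small Diagrams for Value Functions

By Theorem 1 it suffices to build a small circuit diagram for $V^*$. Ours guesses the important part of a plan and computes its value.

### 4.1 Pruning a Plan

**Lemma 2.** *Fix a greedy plan from $I$ and a threshold $\theta\in(0,1)$. Let $T=\{w:\omega(w)>\theta\}$. Then every word in $T$ has length less than $\log(1/\theta)/\log(1/\gamma)$, and*
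$$|T|\le\frac{\theta^{-s}}{1-\gamma^s},\qquad \sum_{w\in T}\omega(w)R(I_w)\ge V^*(I)-\theta^{1-s}V_{\max}.$$

*Proof:* The length bound follows from $\omega(w)\le\gamma^{|w|}$. By Definition 2, $\sum_j\omega(wj)^s\le\omega(w)^s$. By induction on depth, every finite prefix-free set $W$ of words then satisfies
$$\sum_{w\in W}\omega(w)^s\le1.\tag{3}$$

Adding a letter multiplies the weight by at most $\gamma$. So for each $i\ge0$, the words with weight in $(\theta\gamma^{-i},\theta\gamma^{-i-1}]$ form a prefix-free set. By (3) there are at most $\theta^{-s}\gamma^{is}$ of them. Summing over $i$ bounds $|T|$.

Let $F$ consist of the words $wj\notin T$ with $w\in T$. Unfolding (1) over $T$ gives
$$V^*(I)=\sum_{w\in T}\omega(w)R(I_w)+\sum_{w\in F}\omega(w)V^*(I_w).$$
The set $F$ is prefix-free and its weights are at most $\theta$. Hence (3) gives $\sum_{w\in F}\omega(w)\le\theta^{1-s}$. $\Box$

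### 4.2 Guessing a Plan

The shape of $T$ depends on the state, so it cannot be built into the circuit. Instead we guess a list of complete histories, and compare only neighbors in the list. A *history* is a sequence of ground actions, each followed by an outcome.

**Procedure 2** (scoring a guess, with parameters $k$ and $d$).

1. Guess a list of at most $k$ histories, each of length at most $d$. For each history also guess a valuation $\xi$ of the variables of $R$.
2. Check that the outcome words strictly increase in lexicographic order, where a word precedes its extensions.
3. For every two neighboring histories and every $q\ge0$, check the following. If both are longer than $q$ and have the same first $q$ outcomes, then they take the same ground action at step $q+1$.
4. If a check fails, return 0. Otherwise simulate each history from $I$. If it has weight $\omega$ and final state $I'$, it contributes $\omega\cdot\mathrm{MAP}_R(I',\xi)$. Return the sum of the contributions.

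**Lemma 3.** *Every guess scores at most $V^*(I)$. If $k\ge\theta^{-s}/(1-\gamma^s)$ and $d\ge\log(1/\theta)/\log(1/\gamma)$, then some guess scores at least $V^*(I)-\theta^{1-s}V_{\max}$.*

*Proof:* Suppose the checks pass. For any word $u$, the listed words that properly extend $u$ are consecutive. By step 3 their histories all take the same action after $u$. Thus the listed histories are distinct histories of a single plan. Since $0\le\mathrm{MAP}_R(I',\xi)\le R(I')$, the score is at most $V^*(I)$ by (2).

For the second claim, list the histories of the set $T$ in Lemma 2, with maximizing valuations for $R$. $\Box$

### 4.3 The Number of Nodes and Variables

**Theorem 2.** *Consider any RMDP with exponent $\alpha$.*

1. *If equality is last, there is a sorted $\varepsilon$-approximation with $O(\varepsilon^{-\alpha}\log^{r+1}(1/\varepsilon)+\varepsilon^{-1})$ nodes.*
2. *For any predicate order, there is a sorted $\varepsilon$-approximation with $\tilde O(\varepsilon^{-1-\alpha})$ nodes.*
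3. *If $\gamma$, the probabilities and the rewards are rational, then for any predicate order $V_n$ is the map of a sorted FODD with $2^{O(n)}$ nodes.*

*Proof:* Choose $\theta$ with $\theta^{1-s}V_{\max}=\varepsilon/2$. Lemma 3 applies with $k=O(\varepsilon^{-\alpha})$ and $d=\Theta(\log(1/\varepsilon))$. We implement Procedure 2 as a circuit diagram.

Each of the $k$ positions in the list has $O(d)$ variables of its own, for the action parameters and for $\xi$. It also has $O(d)$ guessed bits, which give the length, the schemas and the outcomes, and say whether the list has already ended. Each bit is an equality between two new variables. The checks, including the check that the bits encode a list, take $O(d^2)$ gates per position.

To simulate one history, consider its $O(d)$ terms, including the constants. For each step $q\le d$ and each atom over these terms, use a gate for the truth value of that atom after $q$ steps. At step 0 these gates are inputs. A TVD introduces no further terms, so each later value is a function of $O(1)$ values from the previous step, equalities and guessed bits. This takes $O(d^{r+1})$ gates. Each probability along the history, and the final reward, is then selected from a fixed finite list by $O(1)$ of these values and bits.

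We use fixed point arithmetic and always round down. With $O(\log(kd/\varepsilon))=O(d)$ bits, each contribution is computed to within $\varepsilon/(4k)$. It needs $O(d)$ multiplications, and hence $O(d^3)$ gates. Add the contributions, and round the sum down to a multiple of a power of two lying in $(\varepsilon/8,\varepsilon/4]$. The result is in $[0,V_{\max}]$, so a decision tree with $O(1/\varepsilon)$ nodes can read its bits and return it.

By Lemma 3 the map lies between $V^*-\varepsilon$ and $V^*$. The circuit has $O(kd^{r+1})$ gates and the tree has $O(1/\varepsilon)$ nodes. Theorem 1 now gives parts 1 and 2.

For part 3, take $d=n$ and let $k$ be the number of words of length at most $n$. The argument of Lemma 3 shows that the best score is $V_n(I)$. All contributions have a common denominator $2^{O(n)}$, so arithmetic on $O(n)$ bits is exact. The circuit diagram has size $2^{O(n)}$, and Theorem 1 applies again. $\Box$

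The constructions are explicit and use no theorem proving. For rational data, those in parts 1 and 2 take time polynomial in $1/\varepsilon$.

If we count only variables, the logarithmic factors can be removed.

**Theorem 3.** *Every RMDP with exponent $\alpha$ has a sorted $\varepsilon$-approximation with $O(\varepsilon^{-\alpha})$ variables.*

*Proof:* Let the state $J$ be an induced substructure of $I$. The dynamics involve no quantification. Hence an action with parameters in $J$ has the same outcome probabilities in both states, and its effects commute with restriction to the objects of $J$. Restriction cannot increase $R$. By (2), $V^*(J)\le V^*(I)$.

Now apply Lemma 2 with $\theta^{1-s}V_{\max}=\varepsilon$. The actions and the maximizing reward valuations at the words of $T$ use $O(\varepsilon^{-\alpha})$ objects. If $J$ contains these objects then $V^*(J)\ge V^*(I)-\varepsilon$.

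Take that many variables, and at least two. Form the complete sorted tree that tests all atoms and equalities over these variables and the constants. The path of a valuation determines, up to isomorphism, the substructure $J$ induced by its image and the constants. Label the leaf with $V^*(J)$, or with 0 if the leaf is unreachable or $J$ has a single object. By the two inequalities above, this tree is an $\varepsilon$-approximation. $\Box$

## 5. Lower Bounds

Fix any $\gamma\in(0,1)$ and any distribution $p$ with $M\ge2$ entries, all positive. We define one RMDP $\mathcal W$ with these parameters, and prove all the lower bounds for it.

### 5.1 Example Domain

An agent travels on labeled roads and collects prizes. Two agencies $P$ and $Q$ each keep a record, and a fact counts only if both record it. Formally, $P$ and $Q$ have arity four and $D$ abbreviates $P\wedge Q$. We read $D(u,z,x,y)$ as "the agent is at $u$, and there is a road labeled $z$ from $x$ to $y$." The constants are road labels $c_1,\dots,c_M$ and prize labels $c'_1,\dots,c'_K$, where $K=\lceil1/\gamma\rceil$.

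The only action is $move(a)$, and its $j$th outcome has probability $p_j$. The TVDs for this outcome are
$$P(u,z,x,y):=D(a,c_j,a,u)\wedge P(a,z,x,y),$$
$$Q(u,z,x,y):=D(a,c_j,a,u)\wedge Q(a,z,x,y).$$
The reward is $\max_x|\{i:D(x,c'_i,x,x)\}|$, which is the map of a FODD with one variable. No equality appears in $\mathcal W$.

For a word $w=j_1\cdots j_t$ let $\rho(w)=\prod_i\gamma p_{j_i}$. For a set of words $S$ let $\rho(S)=\sum_{w\in S}\rho(w)$.

**Lemma 4.** *Suppose that in state $I$ we have $D=\{o\}\times E$, where for each $j$ and $x$ there is at most one $y$ with $(c_j,x,y)\in E$. Let $o\cdot w$ be the end of the path from $o$ with labels $w$, if it exists, and let $\mathrm{prize}(x)=|\{i:(c'_i,x,x)\in E\}|$. Then*
$$V^*(I)=\sum_{w:\ o\cdot w\text{ exists}}\rho(w)\,\mathrm{prize}(o\cdot w),$$
*and $V_n(I)$ is the same sum restricted to $|w|\le n$.*

*Proof:* The reward in $I$ is $\mathrm{prize}(o)$. Consider outcome $j$ of $move(a)$. If $a\ne o$, or if $o\cdot j$ does not exist, then both predicates become empty and stay empty. Otherwise $D$ becomes $\{o\cdot j\}\times E$. Hence $move(o)$ is optimal. The formula for $V_n$ follows by induction, and the formula for $V^*$ by taking limits. $\Box$

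Let $\rho_0=\gamma\min_jp_j$, and define $\theta<1$ by $\theta^{1-s}=32\varepsilon/\rho_0$. Let
$$T=\{w:\rho(w)>\theta\},\qquad F=\{wj\notin T:w\in T\},\qquad U=T\cup F,\qquad k=|F|.$$
Since $\sum_j(\gamma p_j)^s=1$, we have $\sum_{w\in F}\rho(w)^s=1$. Every $w\in F$ satisfies $\rho_0\theta<\rho(w)\le\theta$. It follows that
$$k\ge\theta^{-s}=\Omega(\varepsilon^{-\alpha}),\qquad\rho(F)\le\theta^{1-s}=O(\varepsilon).\tag{4}$$
Any set of at least $k/16$ words of $F$ has weight greater than $\rho_0\theta^{1-s}/16=2\varepsilon$. Thus
$$Y\subseteq F\ \text{ and }\ \rho(Y)\le2\varepsilon\quad\text{imply}\quad|Y|<k/16.\tag{5}$$

Let $\mathcal O$ consist of the words of $U$ and one further object for each constant. Write $\lambda$ for the empty word. For $f:U\to\{0,\dots,K\}$ define a relation on $\mathcal O$ by
$$D_f=\{(\lambda,c_j,w,wj):wj\in U\}\ \cup\ \{(\lambda,c'_i,w,w):w\in U,\ i\le f(w)\}.$$
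By Lemma 4, a state with $D=D_f$ has value $v(f)=\sum_{w\in U}\rho(w)f(w)$.

### 5.2 The Polynomial Bounds

**Lemma 5.** *There is a family $G$ of $\Omega(1/\varepsilon)$ functions $f:U\to\{1,\dots,K\}$ whose values $v(f)$ are pairwise more than $2\varepsilon$ apart.*

*Proof:* The greedy expansion in base $1/\gamma$ writes each $\tau\in[0,1)$ as $\sum_{t\ge1}\tau_t\gamma^t$, with digits in $\{0,\dots,K-1\}$. Set $\tau_0=0$ and $f(w)=1+\tau_{|w|}$. The words of length $t$ have total weight $\gamma^t$. So the sum of $\rho(w)f(w)$ over all words is $\tau+1/(1-\gamma)$.

Every word outside $U$ extends a word of $F$. By (4), these words contribute at most $\Delta=K\theta^{1-s}/(1-\gamma)=O(\varepsilon)$ to the sum. Now let $\tau$ range over the multiples of $\Delta+3\varepsilon$ in $[0,1)$. $\Box$

**Theorem 4.** *Let $B$ be any $\varepsilon$-approximation for $\mathcal W$.*

1. *$B$ has $\Omega(\varepsilon^{-\alpha})$ variables and $\Omega(\varepsilon^{-\max(1,\alpha)})$ nodes.*
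2. *If $B$ is sorted and equality is not last, then $B$ has $\Omega(\varepsilon^{-1-\alpha})$ nodes.*

*Proof:* For $f\in G$, let $J_f$ be the state on $\mathcal O$ in which $P=D_f$ and $Q$ is true everywhere. Fix a maximizing valuation for $J_f$, and let $\pi_f$ be its path. By Lemma 5 these paths end in different leaves, so $|B|=\Omega(1/\varepsilon)$.

Let $Y$ be the set of $w\in F$ for which $\pi_f$ tests none of the facts $Q(\lambda,c'_i,w,w)$ under this valuation. Obtain a state $J'$ by making these facts false for all $w\in Y$ and all $i$. The valuation still follows $\pi_f$ in $J'$. Since $f\ge1$, Lemma 4 gives $V^*(J')\le v(f)-\rho(Y)$. Therefore
$$v(f)-\varepsilon\le\mathrm{MAP}_B(J_f)\le\mathrm{MAP}_B(J')\le v(f)-\rho(Y)+\varepsilon.$$
By (5), $|Y|<k/16$. Each word of $F\setminus Y$ is the value of a variable, and accounts for its own $Q$-node on $\pi_f$. So $B$ has more than $15k/16$ variables, and $\pi_f$ has more than $15k/16$ nodes that test $Q$. With (4) this proves part 1.

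For part 2, the symmetry between $P$ and $Q$ lets us assume that $Q$ is last. From its first $Q$-node onward, $\pi_f$ then follows only true edges. If two of these paths shared a $Q$-node, they would end in the same leaf. Their sets of $Q$-nodes are therefore disjoint, and $|B|\ge|G|\cdot15k/16$. $\Box$

### 5.3 The Need for Equality

For $S\subseteq F$, let $D_S$ be the relation $D_f$ where $f$ is the indicator function of $S$. Let $I_S$ be the state on $\mathcal O$ with $P=Q=D_S$. Its value is $\rho(S)$.

We would like to combine the $P$-part of the path for $I_S$ with the $Q$-part of the path for $I_{S'}$. The difficulty is that the two paths come from unrelated valuations. The next lemma uses both valuations at once.

**Lemma 6.** *Let $\zeta$ and $\zeta'$ be valuations of the same variables in $I_S$ and $I_{S'}$. There are a state $I^\times$ with $V^*(I^\times)=\rho(S\cap S')$ and a valuation $\eta$ in $I^\times$ such that:*

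- *each $P$-atom has the same truth value under $\eta$ as under $\zeta$;*
- *each $Q$-atom has the same truth value under $\eta$ as under $\zeta'$;*
- *an equality holds under $\eta$ if and only if it holds under both $\zeta$ and $\zeta'$.*

*Proof:* The objects of $I^\times$ are the pairs in $\mathcal O\times\mathcal O$, and a constant $c$ denotes $(c,c)$. A tuple of pairs satisfies $P$ when its first components form a tuple of $D_S$. It satisfies $Q$ when its second components form a tuple of $D_{S'}$. The valuation $\eta(x)=(\zeta(x),\zeta'(x))$ has the three stated properties.

Lemma 4 applies to $I^\times$ with $o=(\lambda,\lambda)$. The object $o\cdot w$ exists exactly when $w\in U$, and then it equals $(w,w)$. Its prize is 1 if $w\in S\cap S'$ and 0 otherwise. $\Box$

The same lemma applies to rule based representations such as that of ReBel. A *rule set* is a set of existentially quantified conjunctions of literals, each with a value. Equalities and their negations are allowed, and there is a default rule with the empty conjunction. A state receives the largest value of a rule that it satisfies.

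**Theorem 5.** *The following hold for $\mathcal W$.*

1. *If $B$ is a sorted $\varepsilon$-approximation with $e$ distinct equality labels, under any predicate order, then $\log_2|B|+e=\Omega(\varepsilon^{-\alpha})$.*
2. *Every rule set that is within $\varepsilon$ of $V^*$ in all states has $2^{\Omega(\varepsilon^{-\alpha})}$ rules.*

*Proof:* By symmetry assume $P\prec Q$. For each $S\subseteq F$ fix a maximizing valuation $\zeta_S$ in $I_S$. Classify $S$ by two pieces of data: the first node on its path that is a $Q$-node or a leaf, and the truth values of all $e$ equalities under $\zeta_S$. There are at most $|B|\,2^e$ classes.

Let $S$ and $S'$ be in the same class, with node $n$, and apply Lemma 6 to $\zeta_S$ and $\zeta_{S'}$. Each equality in $B$ has the same truth value under all three valuations. The path of $\zeta_S$ tests no $Q$-atom before $n$, so $\eta$ follows it to $n$. No $P$-atom is tested from $n$ onward, so $\eta$ then follows the path of $\zeta_{S'}$. Hence
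$$\rho(S')-\varepsilon\le\mathrm{MAP}_B(I_{S'})\le\mathrm{MAP}_B(I^\times)\le\rho(S\cap S')+\varepsilon.\tag{6}$$

Thus $\rho(S'\setminus S)\le2\varepsilon$, and likewise $\rho(S\setminus S')\le2\varepsilon$. By (5), the two sets differ in fewer than $k/8$ words. The binary entropy of $1/8$ is less than $0.55$, so a class has at most $\sum_{i\le k/8}\binom ki\le2^{0.55k}$ members. Therefore $|B|\,2^e\ge2^{0.45k}$, and part 1 follows from (4).

For part 2, classify $S$ by a maximizing rule for $I_S$, and let $\zeta_S$ satisfy that rule. If $S$ and $S'$ have the same rule, then $\eta$ satisfies each of its literals. So (6) holds for the rule set, and the same count gives at least $2^{0.45k}$ rules. $\Box$

Together, Theorems 2 and 5 show that sharing structure makes FODDs exponentially smaller than rule sets for the value function of a fixed domain.

### 5.4 Consequences for Value Iteration

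**Theorem 6.** *For $\mathcal W$, every FODD whose map is $V_n$ has at least $M^n$ variables. If it is sorted and has no equality labels, it has at least $2^{M^n}$ nodes. In particular, the diagram for $V_n$ built by the algorithm of Wang et al. (2008) has at least $2^{M^n}$ nodes, for every predicate order, variable order and sequence of reductions.*

*Proof:* Repeat the preceding arguments with $V_n$ in place of $V^*$ and with error zero. Take $U$ to be the words of length at most $n$, and $F$ the words of length $n$. In the proof of Theorem 4, with $f\equiv1$, we get $\rho(Y)=0$. So $Y$ is empty and there are at least $M^n$ variables. In the proof of Theorem 5, inequality (6) and its mirror image give $S=S'$. So there are $2^{M^n}$ classes.

The diagrams defining $\mathcal W$ contain no equality. Regression, the combination procedure Apply, standardizing apart, object maximization and the reductions R1–R9 only copy labels, delete them, or substitute terms in them. Thus no equality ever appears. $\Box$

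The bound persists if one adds any further operators that delete nodes, redirect edges or substitute terms. By contrast, for rational data Theorem 2 represents the same function by a sorted diagram with $2^{O(n)}$ nodes. Merging nearby leaves does not avoid the problem, because Theorem 5 covers approximations.

There is also a separate loss from stopping at a fixed horizon. On a complete tree of depth $n+1$ with unit prizes, $V^*-V_n=\gamma^{n+1}$. So $V_n$ is within $\varepsilon$ of $V^*$ only if $\gamma^{n+1}\le\varepsilon$, and it then needs $\Omega(\varepsilon^{-\log M/\log(1/\gamma)})$ variables. For the action in Section 2.3 that succeeds with probability $0.99$, this exponent is about $6.6$, whereas the optimal exponent is about $1.4$.

### 5.5 Other Orders of Labels

The bounds on sorted diagrams use the fact that labels are grouped by predicate. If this requirement is dropped, quasi-polynomial size is possible without new equalities.

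**Theorem 7.** *Suppose that labels are compared first by their largest variable, with ground labels at the top. Then every RMDP has an $\varepsilon$-approximation that respects this order, has $2^{O(\log^r(1/\varepsilon))}$ nodes, and uses equality only if the RMDP does.*

*Proof:* Choose $n=\Theta(\log(1/\varepsilon))$ with $V^*-V_n\le\varepsilon/2$. Form the tree of all sequences of at most $n$ pairs (schema, outcome). Give each vertex $\nu$ its own variables for $R$ and for the parameters of each schema, and number the variables in preorder. A state and a valuation $\zeta$ determine a state $I_\nu$ at each vertex. Using the variables of $\nu$, let
$$\varphi_\nu=\mathrm{MAP}_R(I_\nu,\zeta)+\gamma\max_A\sum_j\Pr(A_j\mid I_\nu)\,\varphi_{\nu(A,j)},$$
where the second term is omitted at depth $n$. Disjoint subtrees own disjoint variables. By induction, the maximum of $\varphi_{\mathrm{root}}$ over $\zeta$ is therefore $V_n$.

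The reward and the probabilities at $\nu$ depend only on the $O(n^r)$ labels whose variables belong to $\nu$ and its ancestors. Equalities are needed only if the RMDP uses them. Read the ground labels, and then evaluate $\varphi$ depth first. On entering $\nu$, read in order those of its labels that contain a variable of $\nu$. This respects the label order and makes $2^{O(n)}$ tests in total.

Between tests we keep the $O(n^r)$ truth values for the current branch and $O(n)$ partial results. Maxima and averages do not amplify errors, so $O(n)$ bits per result keep the total rounding error below $\varepsilon/2$. Taking one node for each test and each content of this memory gives $2^{O(n^r)}$ nodes. $\Box$

## 6. Discussion

The results bear on three design choices in FODD planners. First, existing reductions try to remove tests and variables, but Theorem 6 shows that reaching a small sorted diagram can require introducing equalities. Second, Wang et al. (2008) suggest placing equality first in order to enable reductions. That may help on typical problems, but in the worst case it costs a factor of about $\varepsilon^{-\min(1,\alpha)}$ compared with placing it last. Third, when outcome probabilities are uneven, pruning by weight gives a better exponent than stopping at a fixed horizon.

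Our bounds concern representation size. Evaluating a FODD is NP-complete (Hescott & Khardon, 2015), and the diagrams of Theorem 2 leave the search for a plan to the maximization over valuations. They do not by themselves make action selection fast. The lower bounds are also worst case results, and particular domains can have much smaller diagrams.

Two questions remain open. The upper and lower bounds on nodes differ by a power of $\log(1/\varepsilon)$. In addition, we do not know whether some label order always permits polynomial size without new equalities, which would improve Theorem 7.

## 7. Conclusion

The paper determines, up to logarithmic factors, the worst case size of a FODD that approximates the optimal value function of an RMDP. The size is polynomial in $1/\varepsilon$ with exponent $\max(1,\alpha)$, and sorted diagrams attain it when equality is tested last. Placing equality elsewhere raises the exponent to $1+\alpha$, and forbidding it makes the size exponential. The known value iteration algorithm falls into the last case on a domain with two predicates and one action.
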